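# On the Over-Parameterization Needed for Shuffling-Type Gradient Algorithms to Reach a Global Solution of a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been conjectured that gradient methods fit $n$ random inputs in $\mathbb R^d$ with arbitrary labels once a two-layer ReLU network has slightly more than $n$ parameters. We disprove this conjecture and find the correct threshold. Up to logarithmic factors, it is $\min(n,d)^2$ parameters whenever $\sqrt d\le n\le d^{10/9}$. Above the threshold, shuffling SGD converges linearly to a global solution for all bounded labels and all data orders. Just below it, shuffling SGD and gradient descent with small steps fail on a linear target with one corrupted label. Our convergence theorem covers all $n\le d^2$ and gives sublinear widths except when $n$ is close to $d$ or $d^2$.

## 1 Introduction

Training a neural network means solving a non-convex finite-sum problem
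$$\min_W\Big\{F(W):=\frac1n\sum_{i=1}^n f(W;i)\Big\},\tag{1}$$
usually by passing repeatedly over the data in shuffled order. Nguyen and Tran (2023) proved that such methods reach an $\varepsilon$-accurate global solution of an over-parameterized problem in $O(n/\varepsilon^{3/2})$ gradient evaluations. Their theorem assumes an inequality of star-convex type along the trajectory. They also asked whether the structure of neural networks can be used to establish global convergence.

The standard benchmark for this question has $m$ hidden ReLU neurons, Gaussian initialization, the squared loss, random inputs and arbitrary labels (Du et al., 2019; Oymak and Soltanolkotabi, 2020; Razborov, 2022). Fitting all labels requires $md\ge n$ parameters. Oymak and Soltanolkotabi posed the problem of closing the gap between this count and the known guarantees. Razborov records the conjecture that (stochastic) gradient descent converges in essentially the whole region $md\gg n$. This leads to our question:

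*How large must the network be for shuffling-type gradient algorithms to reach a global solution?*

**Contributions.** Let $m_*=\min(n,d)^2/d$. Logarithmic factors are omitted in this list.

- We prove that width $m\ge 1+m_*+n^{3/2}/d$ gives linear convergence for all bounded labels and all data orders. No assumption is made on the trajectory. The best previous bound that we know of is $n+n^4/d^4$, for gradient descent.
- We prove that training can fail on a polynomial range of widths below $m_*$, although zero loss is attainable. The labels do not depend on the initialization.
- The two bounds match for $\sqrt d\le n\le d^{10/9}$. When $n$ is proportional to $d$, the threshold is $n^2$ parameters rather than the conjectured $n$.

### 1.1 Related Work

**Shuffling methods.** Guarantees are known under convexity (Mishchenko et al., 2020; Liu, 2026) and under the Polyak-Łojasiewicz condition (Nguyen et al., 2021; Fan et al., 2023). These works take the geometry of the loss as an assumption.

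**Over-parameterized networks.** Table 1 lists the earlier bounds for the benchmark. The tangent kernel is well conditioned at initialization with nearly $n$ parameters (Montanari and Zhong, 2022). Bombari et al. (2022) obtain convergence at this size with smooth activations and a specially scaled initialization. Dana et al. (2025) show that logarithmic width suffices for gradient flow on weakly correlated inputs.

**Failure of training.** Failure is known for low-dimensional data (Holzmüller and Steinwart, 2022) and for small initialization (Boursier and Flammarion, 2025). Our counterexample uses the random inputs and the initialization of the positive results.

**Techniques.** We use the path-length argument of Oymak and Soltanolkotabi. From Razborov we take the use of submatrix norms, and the distinction between many activation changes overall and many changes on a few inputs. The remaining tools are classical: Rademacher-Menshov chaining, triangular truncation, Skorokhod reflection, the cavity method, and norm bounds from rectangle counts as in spectral graph theory.

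## 2 Theoretical Setting

Let $\sigma(z)=\max(z,0)$, with any fixed $\sigma'(0)\in[0,1]$. For $W\in\mathbb R^{m\times d}$ with rows $w_j$, put
$$h_i(W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\langle w_j,x_i\rangle),\qquad f(W;i)=\tfrac12(h_i(W)-y_i)^2.$$

> **Algorithm 1 (Shuffling-Type Gradient Algorithm).** Start from $W^0$. For $t=0,1,\dots$:
> 1. Set $W=W^t$ and choose any ordered partition of $[n]$ into batches.
> 2. For each batch $\mathcal B$ in turn, set $W\leftarrow W-\eta\sum_{i\in\mathcal B}\nabla f(W;i)$.
> 3. Set $W^{t+1}=W$.

Batches of size one give Random Reshuffling, Single Shuffling and Incremental Gradient. A single batch gives gradient descent. The partitions may depend on the data, the initialization and the past.

Throughout, let
$$\ell=\log d,\qquad \rho=1+n/d,\qquad \Gamma=\sqrt{m_*}.$$
Note that $m_*\le\min(n,d)$ and $n/\sqrt d\le\rho\Gamma\le2n/\sqrt d$.

**Assumption 1.** The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere of $\mathbb R^d$, and $n\le d^2$.

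**Assumption 2.** The entries of $W^0$ are i.i.d. $\mathcal N(0,1)$, independent of the inputs. The signs $a_j\in\{\pm1\}$ are fixed and satisfy $|\sum_ja_j|\le\ell\sqrt m$. Also, $m\le d^{10}$.

This covers balanced signs and, with high probability, random signs. The bound $m\le d^{10}$ only serves to express all logarithms through $\ell$.

**Notation.** The letters $c,C$ and the symbol $O(\cdot)$ denote absolute constants. The letter $A$ is a large absolute constant that is chosen last, and $d$ is sufficiently large in terms of $A$. We write
$$u\lesssim v\ \text{ if }\ u\le\ell^Cv,\qquad u\ll v\ \text{ if }\ u\le\ell^{C-cA}v,$$
where $c,C>0$ do not depend on $A$. Thus $\ll$ beats any fixed power of $\ell$. Matrix norms are operator norms unless marked otherwise, and $\circ$ is the entrywise product.

### 2.1 Properties at Initialization

Let $X$ have rows $x_i$, and let $X_T$ consist of the rows in $T$. Put
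$$z_{ij}=\langle w_j^0,x_i\rangle,\qquad S^0_{ij}=\mathbf 1[z_{ij}>0],\qquad Q_{ij}=2S^0_{ij}-1.$$
For an $n\times m$ matrix $S$ and a matrix $U$ with rows $u_j\in\mathbb R^d$, define
$$(J[S]U)_i=\frac1{\sqrt m}\sum_ja_jS_{ij}\langle u_j,x_i\rangle.$$
If $|S_{ij}|\le1$, then $\|J[S]\|\le\|X\|$. Moreover, $h(W')-h(W)=J[S](W'-W)$, where the *secant slopes* $S_{ij}\in[0,1]$ are difference quotients of $\sigma$. Let $J_0=J[S^0]$, $K=J_0J_0^\top$ and $H=\mathbb E_{W^0}K$.

**Lemma 1.** With probability at least $1-d^{-2}$, the following hold with $\mu=C\sqrt{\ell/d}$ and an absolute constant $C_0$.

(a) $|\langle x_i,x_k\rangle|\le\mu$ for $i\ne k$, $\|X\|^2\le C\rho$, and $\|X_T\|^2\le C\ell$ for all $|T|\le d$. If $n\ge C_0d$, then $X^\top X\succeq\frac n{2d}I$. If $n\ge\ell^2$, then $\frac n{2d}\le\sum_{i<n}\langle x_i,x_n\rangle^2\le\frac{2n}d$.

(b) $|z_{ij}|\le\ell$, $|h_i(W^0)|\le\ell$, and $|\frac1m\sum_jS^0_{ij}-\frac12|\lesssim m^{-1/2}$.

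(c) $H\succeq\frac14XX^\top+\frac1{16}I$ and $\|K-H\|\lesssim\rho/\sqrt m$.

(d) $\|Q\|^2\lesssim n+\rho m$, and $\|X^\top\operatorname{diag}(Q_{\cdot j})X\|\lesssim\sqrt\rho$ for all $j$.

(e) Let $\mathcal N_\phi(T,U)=\#\{(i,j)\in T\times U:|z_{ij}|\le\phi\}$. For all $\phi\ge1/d$ and all $T,U,i,j$,
$$\mathcal N_\phi(T,U)\lesssim\phi|T||U|+|T|+|U|,$$
$$\mathcal N_\phi(\{i\},[m])\le C(\phi m+\ell),\qquad \mathcal N_\phi([n],\{j\})\le C(\phi n+\rho\ell).$$

We work on this event from now on.

### 2.2 Changes of the Activation Pattern

For $Z\in[0,\infty)^{n\times m}$, define
$$\|Z\|_{(d)}^2=\sum_j\max_{|T|\le d}\sum_{i\in T}Z_{ij}^2,\qquad E_{ij}=\mathbf 1[|z_{ij}|\le Z_{ij}],\qquad e_i=\frac1m\sum_jE_{ij}.$$
If pre-activation $(i,j)$ moves by at most $Z_{ij}$, it can change sign only when $E_{ij}=1$.

**Lemma 2.** If $\|Z\|_{(d)}\lesssim\sqrt n$, then
$$\|E\|^2\lesssim\Phi:=n^2/d+nm^{1/3}+m.\tag{2}$$
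If $|S-S^0|\le E$ entrywise, then for every $u\in\mathbb R^n$,
$$\|(J[S]-J_0)^\top u\|_F^2\le C\ell\Big(\sum_ie_iu_i^2+\frac{\|E\|^2}{md}\|u\|^2\Big).\tag{3}$$

## 3 The Threshold for Convergence to a Global Solution

We treat two settings in one framework.

**Assumption 3 (above the threshold).** All labels satisfy $|y_i|\le\ell$, and
$$m\ge\ell^A\big(1+m_*+n^{3/2}/d\big),\qquad 0<\eta\le\ell^{-A}\rho^{-3/2}.$$

**Assumption 4 (below the threshold).** The labels are $y_i=-\gamma\langle x_i,x_n\rangle$ for $i<n$ and $y_n=Y$, where $\sqrt d/\ell\le\gamma\le2\sqrt d$ and $1\le Y\le\sqrt m$. Moreover,
$$\ell^A\rho^{9/4}m_*^{3/4}\le m\le\ell^{-A}m_*,\qquad 0<\eta\le\ell^{-A}\rho^{-2}\sqrt{m/m_*}.$$

The set of *regular* samples is $\mathcal I=[n]$ under Assumption 3 and $\mathcal I=[n-1]$ under Assumption 4. In the second case we call sample $n$ the *outlier*. Under Assumption 3, all outlier terms below are zero.

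Let $r^t=h(W^t)-y$. Let $\hat r_i^t$ and $\hat S^t_{ij}$ be the residual and the slopes used for sample $i$ in epoch $t$. We traverse each step linearly, so the trajectory is continuous in time. At any time, summing over the updates made so far, put
$$b_i=-\eta\sum_t\hat r_i^t,\qquad B_{ij}=-\eta\sum_t\hat r_i^t\hat S^t_{ij},\qquad \bar B_i=\frac1m\sum_jB_{ij}.$$
Then $w_j-w_j^0=a_jm^{-1/2}\sum_kB_{kj}x_k$. For $i\in\mathcal I$, write
$$\sqrt m\,a_j\langle w_j-w_j^0,x_i\rangle=B_{ij}+D_i+N_{ij},\qquad D_i=\frac12\sum_{k\in\mathcal I\setminus\{i\}}b_k\langle x_k,x_i\rangle.\tag{4}$$
The term $B_{ij}$ is the sample's own contribution. The *drift* $D_i$ comes from the other samples and moves positive and negative neurons in opposite directions. The remainder $N_{ij}$ is defined by (4).

Fix a finite time horizon, and take all maxima over that horizon. For $i\in\mathcal I$, put
$$Z_{ij}=\max|\langle w_j-w_j^0,x_i\rangle|,\qquad L_{ij}=\max|b_i|+\max|D_i|+\max|N_{ij}|,\qquad M_i^2=\frac1m\sum_jL_{ij}^2.$$
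The outlier's row of $Z$ is zero. Let $V_j$ be the total variation of the outlier's coefficient $B_{nj}$. The horizon is *controlled* if
$$\max_{i\in\mathcal I}M_i\le\ell^{-3}\sqrt m,\qquad\|Z\|_{(d)}\le\ell^\alpha\sqrt n,\qquad\max_jV_j\le\ell\Gamma.\tag{5}$$
Here $\alpha$ is an absolute constant, fixed by the next lemma.

**Lemma 3.** Suppose Assumption 3 or 4 holds. On a controlled horizon,
$$\|r^t\|,\ \ \|\hat r^t\|,\ \ \|W^t-W^0\|_F,\ \ \sum_t\eta\|\hat r^t_{\mathcal I}\|\ \lesssim\ \sqrt n,\tag{6}$$
$$\|\hat r^t-r^t\|\lesssim\eta\rho\sqrt n,\qquad\|Z_{\cdot j}\|\lesssim\rho\sqrt{n/m},\qquad\|Z\|_{(d)}\le\tfrac12\ell^\alpha\sqrt n.\tag{7}$$
Under Assumption 3, every completed epoch satisfies $\|r^{t+1}\|^2\le(1-\eta/36)\|r^t\|^2$.

**Lemma 4.** In the same setting, suppose $i\in\mathcal I$ and $\max|D_i|\le\max|\bar B_i|+\Lambda$ with $\Lambda\ll\sqrt m$. Then $M_i\ll\sqrt m$.

The drift therefore decides the outcome. Its worst-case size turns out to be $\Gamma$, to be compared with $\sqrt m$.

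**Theorem 1.** Under Assumptions 1 and 2, the following holds with probability at least $1-1/d$. For all labels and step sizes satisfying Assumption 3, and all data orders,
$$F(W^t)\le(1-\eta/36)^tF(W^0)\qquad\text{for every }t.$$

**Theorem 2.** Let Assumptions 1, 2 and 4 hold, with $\eta$ fixed in advance. With probability at least $1-1/d$, the following holds for all admissible $\gamma,Y$ and all data orders. We have $\min_WF(W)=0$, but for every $t\ge1/\eta$,
$$h_n(W^t)\le0\qquad\text{and hence}\qquad F(W^t)\ge\frac{Y^2}{2n}.$$

In Theorem 2, the clean samples push every positive neuron away from $x_n$. Once these neurons are inactive on $x_n$, the outlier's gradient no longer reaches them. The proof shows that none of them ever becomes active on $x_n$ again.

Taking $\gamma=\sqrt d/\ell$ and $Y=1$ gives labels in $[-1,1]$. One can instead choose $\gamma$ so that $\|y\|^2=n$, which matches the output scaling of Oymak and Soltanolkotabi. If $n$ is proportional to $d$ and $m$ is at the top of its range, then $Y=\sqrt m$ keeps the loss above $1/\operatorname{polylog}(n)$ with $\|y\|^2=O(n)$.

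**Corollary 1.** Let $\ell^{5A}\sqrt d\le n\le\ell^{-A}d^{10/9}$, and consider labels in $[-1,1]$ and a sufficiently small step size. At width $m\ge3\ell^Am_*$, Algorithm 1 reaches zero loss for all labels with high probability. At width $m=\lfloor\ell^{-A}m_*\rfloor$, it fails with high probability on labels chosen independently of $W^0$.

**Table 1.** Widths for the benchmark with the hidden layer trained, up to logarithmic factors. The earlier bounds are as tabulated by Razborov (2022) for $n\ge d$. Some allow labels in a Euclidean ball, whereas Theorem 1 requires entrywise bounds.

| References | Width | Shuffling Schemes | Global Solution |
|---|---|---|---|
| Du et al. (2019) | $m\ge n^6$ | ✗ | reached |
| Song and Yang (2019) | $m\ge n^4/d^2$ | ✗ | reached |
| Oymak and Soltanolkotabi (2020) | $m\ge n^4/d^3$ | ✗ | reached |
| Razborov (2022) | $m\ge n+n^4/d^4$ | ✗ | reached |
| **Theorem 1** | $m\ge1+m_*+n^{3/2}/d$ | ✓ | **reached** |
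| **Theorem 2** | $\rho^{9/4}m_*^{3/4}\le m\le m_*$ | ✓ | **missed** |

***Computational complexity.*** Theorem 1 reaches $F\le\varepsilon$ in $\tilde O(n\rho^{3/2}\log(1/\varepsilon))$ gradient evaluations, for any orders. When $n=O(d)$, this is $\tilde O(\log(1/\varepsilon))$ epochs.

## 4 Conclusion and Future Research

For ReLU networks and worst-case labels, counting parameters does not predict global convergence. The threshold is $\min(n,d)^2$ parameters for $\sqrt d\le n\le d^{10/9}$, up to logarithms.

Several cases remain open. Theorem 1 gives width $\tilde O(d)$ up to $n=d^{4/3}$, but our matching lower bound stops at $d^{10/9}$. Theorem 2 does not cover all smaller widths or large steps. It also says nothing against convergence at $md\approx n$ for labels independent of the inputs, for other activations, or with a trained output layer.

## Appendix A. Theoretical Setting: Proofs of Lemmas 1 and 2

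### A.1 Proof of Lemma 1

Besides scalar concentration, we use three published facts.

1. With probability at least $1-2e^{-s^2}$, every unit vector $v$ satisfies $\big|\sqrt d\,\|X_Tv\|-\sqrt{|T|}\big|\le C(\sqrt d+s)$ (Vershynin, Theorem 4.6.1).

2. Let $R_k$ be independent symmetric matrices of size at most $d^2$. Each of the following holds with probability at least $1-d^{-20}$ (Tropp, Theorems 1.1 and 1.3). If $0\preceq R_k\preceq RI$, then $\|\sum R_k\|\le C(\|\sum\mathbb ER_k\|+R\ell)$. If $\mathbb ER_k=0$ and $R_k^2\preceq G_k^2$ for fixed $G_k$, then $\|\sum R_k\|^2\le C\ell\|\sum G_k^2\|$.

3. If the $x_i$ are unit vectors, $p\ge\|X_T\|^2$, $w$ is standard Gaussian and $\psi_i\ge0$, then
$$\mathbb E\prod_{i\in T}\psi_i(\langle w,x_i\rangle)^{1/p}\le\prod_{i\in T}\big(\mathbb E\psi_i(\langle w,x_i\rangle)\big)^{1/p}.$$
This is the Gaussian Brascamp-Lieb inequality (Chen et al., Theorem 1).

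(a) Use concentration on the sphere, Bernstein's inequality and Fact 1. For the union bound over $|T|\le d$, take $s^2=Cd\ell$.

(b) The function $h_i$ is $1$-Lipschitz in $W$, and its mean is at most $\ell/\sqrt{2\pi}$ in absolute value. Gaussian concentration and Hoeffding's inequality give the claims.

(c) With $g=\langle x_i,x_k\rangle$,
$$H_{ik}=\frac g4+\frac{g\arcsin g}{2\pi}=\frac g4+\frac{g^2+g^4/6}{2\pi}+R_{ik}.$$
The middle matrix is positive semidefinite by Schur's theorem. Also $R_{ii}=\frac14-\frac7{12\pi}>0.064$, while $\sum_{k\ne i}|R_{ik}|\le n\mu^6\to0$. This gives the lower bound on $H$. The matrix $K$ is an average of $m$ independent matrices of norm at most $\|X\|^2$, so Fact 2 bounds $K-H$.

(d) Conditionally on $X$, Fact 3 gives
$$\mathbb E\exp\langle v,Q_{\cdot j}\rangle\le\exp(\|X\|^2\|v\|^2/2).\tag{8}$$
Hence $\|\mathbb EQ_{\cdot j}Q_{\cdot j}^\top\|\le C\rho$, and Fact 2 with $R=n$ bounds $\|Q\|$. Conditionally on $w_j^0$ and the matrices $x_ix_i^\top$, the signs $Q_{ij}$ are independent and uniform. Apply Fact 2 to $\sum_iQ_{ij}x_ix_i^\top$.

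(e) Apply Fact 3 with $\psi_i(z)=\exp(\mathbf 1[|z|\le\phi])$, whose mean is at most $e^{2\phi}$. Since the neurons are independent,
$$\mathbb P\big(\mathcal N_\phi(T,U)\ge2\phi|T||U|+s\mid X\big)\le\exp(-s/\|X_T\|^2).$$
It suffices to treat dyadic $\phi\in[1/d,1]$. The row and column bounds follow at once. For $|T|\le d$, take $s=C\ell^2(|T|+|U|)$ and a union bound over $T,U$. Split a larger $T$ into at most $1+|T|/d$ such sets and use $1/d\le\phi$. ∎

### A.2 Proof of Lemma 2

Let $\zeta_j^2$ be the $j$-th summand of $\|Z\|_{(d)}^2$, and let $\theta_j=\zeta_j/\sqrt d$. Fewer than $d$ entries of column $j$ exceed $\theta_j$, so their squares sum to at most $\zeta_j^2$. For any $\phi>0$, the number of pairs with $Z_{ij}>\theta_j+\phi$ is therefore $\lesssim n/\phi^2$.

Every other nonzero entry of $E$ has $|z_{ij}|\le\theta_j+\phi$. Divide the columns into $O(\ell)$ groups by the dyadic size of $\min(1,\theta_j+\phi+1/d)$. Lemma 1(e) gives, for nonempty $T,U$,
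$$\sum_{T\times U}E_{ij}\lesssim|T|\sum_{j\in U}\Big(\theta_j+\phi+\frac1d\Big)+|T|+|U|+\frac n{\phi^2}.$$
Take $\phi^3=n/(|T||U|)$. Using $\|\theta\|\lesssim\sqrt{n/d}$, $|T|\le n\le d^2$ and $|U|\le m$, the right side is $\lesssim\sqrt{\Phi|T||U|}$.

Write nonnegative test vectors as integrals of indicators of their level sets. Since $\int_0^\infty\#\{i:u_i>s\}^{1/2}ds\le C\sqrt\ell\,\|u\|$, we obtain (2).

For (3), split any $v\in\mathbb R^n$ into blocks of $d$ coordinates in decreasing order of magnitude. Lemma 1(a) gives
$$\|X^\top v\|\le C\sqrt\ell\,\big(\|v\|+\|v\|_1/\sqrt d\big).$$
Apply this to $v=(S-S^0)_{\cdot j}\circ u$, square, and average over $j$. ∎

## Appendix B. Preliminary Results for the Shuffling Algorithm

Each of Assumptions 3 and 4 implies
$$\rho^2\ll m,\qquad n^3/d^2\ll m^2,\qquad n^2/d\ll m^{5/3},\qquad\eta\rho^{3/2}\ll1,\qquad\eta\rho\Gamma\ll\sqrt m.\tag{9}$$
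Under Assumption 3, note that $n^2/d$ equals $m_*$ if $n\le d$, and equals $m_*^{1/3}(n^{3/2}/d)^{4/3}$ if $n\ge d$. Under Assumption 4, use $n^2/d\le\rho^2m_*$ and
$$\rho^3m_*\ll m^{4/3},\qquad\rho^9\ll m.\tag{10}$$

### B.1 A Reflection Bound

**Lemma 5.** For $i\in\mathcal I$, we have $\sqrt m\,Z_{ij}\le6L_{ij}$ and $|B_{ij}|\le7L_{ij}$.

*Proof.* Let $u=\sqrt m\langle w_j,x_i\rangle$. By (4), one step changes $u$ by at most $2L_{ij}$. The same bound holds for a run of steps that all start at $u>0$, because $B_{ij}$ and $b_i$ then have equal increments. It also holds for a run of steps that all start at $u<0$, because $B_{ij}$ is then constant.

If $u$ has kept its initial sign, it has moved by at most $2L_{ij}$. Otherwise, the first time it reaches or crosses zero shows that $|u(0)|\le2L_{ij}$. The last such time shows that its current value satisfies $|u|\le4L_{ij}$. This proves the first claim, and (4) gives the second. ∎

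On a controlled horizon, Lemma 5 gives $\|Z_{i\cdot}\|\le6\ell^{-3}\sqrt m$. The row bound of Lemma 1(e) with $\phi=\ell^{-2}$ then yields
$$e_i\le C(\phi+\ell/m)+\frac{\|Z_{i\cdot}\|^2}{m\phi^2}\le C\ell^{-2}.\tag{11}$$
On the rows in $\mathcal I$, all slopes and secant slopes along the trajectory satisfy $|S-S^0|\le E$. Since $\Phi\ll md$ by (9), Lemma 2 gives, on these rows,
$$\|J[S]-J_0\|\le1/100.\tag{12}$$

### B.2 Proof of Lemma 3

*Residuals within an epoch.* Let row $i$ of $\tilde S$ contain the secant slopes between the start of epoch $t$ and the visit to sample $i$. Then
$$\hat r^t=r^t-\eta\mathcal T\hat r^t,$$
where $\mathcal T$ is the strictly lower block-triangular part of $J[\tilde S]J[\hat S^t]^\top$ in the order of the batches.

Recursive halving writes such a part as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices with disjoint rows and columns. Thus $\|\mathcal T\|\le C\ell\rho$, and in every epoch
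$$\|\hat r^t\|\le2\|r^t\|,\qquad\|\hat r^t-r^t\|\le C\ell\eta\rho\|r^t\|.\tag{13}$$

*Descent.* In this step and the next, vectors and Jacobians are restricted to $\mathcal I$. Consider a completed epoch, and let $\delta B_{nj}$ be the outlier's increments in it. The outlier's contribution to the regular outputs has norm at most
$$v_t=\mu\sqrt n\cdot\frac1m\sum_j|\delta B_{nj}|.$$
By (5), $\sum_tv_t\le\mu\sqrt n\,\ell\Gamma\lesssim\sqrt n$.

Put $q^t=J[\hat S^t]^\top\hat r^t$ and $r'=\hat r^t+\eta\mathcal T\hat r^t$. Let $\bar J$ be the secant Jacobian of the whole epoch. Then
$$\|r'-r^t\|\le v_t,\qquad\|r^{t+1}-(r^t-\eta\bar Jq^t)\|\le v_t.$$
Lemma 1(c), (9) and (12) give
$$\|q^t\|_F\ge0.23\|\hat r^t\|,\qquad\|r'\|\le6\|q^t\|_F,$$
$$\|\bar J^\top r'-q^t\|_F\le(0.02+C\ell\eta\rho^{3/2})\|\hat r^t\|\le\tfrac18\|q^t\|_F.$$
Expanding the square and using $\eta\|X\|^2\ll1$,
$$\|r'-\eta\bar Jq^t\|^2\le\|r'\|^2-\eta\|q^t\|_F^2.$$
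When $v_t=0$, this is the stated contraction. In general it implies
$$\|r^{t+1}\|\le\|r^t\|-\tfrac\eta{12}\|q^t\|_F+3v_t.$$

*Summation.* Summing over epochs gives $\|r^t\|+\sum_t\eta\|q^t\|_F\lesssim\sqrt n$. The outlier moves $W$ by at most $\ell\Gamma\lesssim\sqrt n$, so $\|W^t-W^0\|_F\lesssim\sqrt n$. Since $h_n$ is $1$-Lipschitz, the outlier's residual is also $\lesssim\sqrt n$. With (13), which also covers an unfinished last epoch, this proves (6) and the first bound in (7).

*The matrix $Z$.* Let $Z^{(t)}_{ij}$ be the largest displacement of $\langle w_j,x_i\rangle$ caused by regular samples within epoch $t$. Each prefix of the epoch is a union of at most one dyadic interval per level. Bound the maximum on each level by the root of the sum of squares. For $T\subseteq\mathcal I$, this gives
$$\Big(\sum_{i\in T}(Z^{(t)}_{ij})^2\Big)^{1/2}\le C\ell\,\|X_T\|\,\|X\|\,\frac{\eta\|\hat r^t_{\mathcal I}\|}{\sqrt m}.\tag{14}$$
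The outlier adds at most $\mu V_j/\sqrt m$ to $Z_{ij}$. Summing (14) over $t$ with $T=\mathcal I$ proves the column bound in (7). Finally,
$$Z_{ij}\le\sum_t\eta|\langle q^t_j,x_i\rangle|+\Big(\sum_t(Z^{(t)}_{ij})^2\Big)^{1/2}+\frac{\mu V_j}{\sqrt m}.$$
By Lemma 1(a), (14), (6) and (5), the three terms have $\|\cdot\|_{(d)}$-norms $\lesssim\sqrt n$, $\lesssim\sqrt{\eta\rho n}$ and $\lesssim\Gamma$. The exponent $\alpha$ entered only through (12), so these logarithmic factors do not depend on it. Choosing $\alpha$ large enough finishes the proof. ∎

We record a consequence. For any sample $i$ and any epoch,
$$\eta\sum_{k\in\mathcal I\setminus\{i\}}|\hat r^t_k\langle x_k,x_i\rangle|\le\eta\mu\sqrt n\,\|\hat r^t_{\mathcal I}\|\lesssim\eta\rho\Gamma\ll\sqrt m.\tag{15}$$
By (6), the sum of the left side over all epochs is $\lesssim\rho\Gamma$.

### B.3 Proof of Lemma 4

Let $\nu^2=\frac1m\sum_j\max|N_{ij}|^2$. Over a completed epoch, the regular samples change the vector $N_{i\cdot}$ by at most
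$$\eta\mu\|\hat r^t_{\mathcal I}\|\big(\tfrac12\|Q\|+\|E\|\big)$$
in norm. Changes within an epoch are bounded entrywise by (15), and the outlier contributes at most $\mu\ell\Gamma\lesssim1$ to each entry. Therefore Lemma 1(d), (2), (6) and (9) give
$$\nu^2\lesssim\frac{n(\Phi+\rho m)}{dm}+(\eta\rho\Gamma)^2+1\lesssim\frac{n^3}{d^2m}+\frac{n^2}{dm^{2/3}}+\rho^2+(\eta\rho\Gamma)^2\ll m.$$

Let $\bar S$ be the secant slopes from initialization. By (4),
$$h_i(W)-h_i(W^0)=\frac1m\sum_j\bar S_{ij}(B_{ij}+D_i+N_{ij}).$$
If $E_{ij}=0$, then $\bar S_{ij}=S^0_{ij}$ and $B_{ij}=b_iS^0_{ij}$. By Lemma 5, Cauchy-Schwarz and (11), the other indices contribute $O(\sqrt{e_i}\,M_i)=O(M_i/\ell)$. Using Lemma 1(b),
$$h_i(W)-y_i=\tfrac12(b_i+D_i)+O(\ell+\nu+M_i/\ell),\qquad\bar B_i=\tfrac12b_i+O(M_i/\ell).$$

Each visit to sample $i$ thus performs the update
$$b_i\leftarrow(1-\tfrac\eta2)b_i-\tfrac\eta2\big(D_i+O(\ell+\nu+M_i/\ell)\big).$$
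Since $b_i$ starts at zero, induction and the hypothesis give
$$\max|b_i|\le\max|D_i|+O(\ell+\nu+M_i/\ell)\le\tfrac12\max|b_i|+O(\Lambda+\ell+\nu+M_i/\ell).$$
Hence $M_i\le\max|b_i|+\max|D_i|+\nu=O(\Lambda+\ell+\nu+M_i/\ell)$. Absorbing the last term gives $M_i\ll\sqrt m$. ∎

## Appendix C. Main Results: Proofs of Theorems 1 and 2 and Corollary 1

The quantities in (5) start at zero and are continuous in the horizon. In each theorem we show that all three inequalities are strict on every controlled horizon. It follows that every horizon is controlled. Lemma 3 already handles the second inequality.

### C.1 Proof of Theorem 1

The third inequality is vacuous here, so it remains to check the hypothesis of Lemma 4.

If $n\le C_0d$, the remark after (15) gives $|D_i|\lesssim\Gamma\ll\sqrt m$.

Suppose $n>C_0d$. Put $\Delta=W^t-W^0$, with rows $\Delta_j$, and $\omega=m^{-1/2}\sum_ja_j\Delta_j$. With $\bar J$ the secant Jacobian from initialization,
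$$r^t-r^0=\tfrac12X\omega+\tfrac12J[Q]\Delta+(\bar J-J_0)\Delta.$$
By Lemma 1(d),
$$\|X^\top J[Q]\Delta\|\le\frac1{\sqrt m}\sum_j\|X^\top\operatorname{diag}(Q_{\cdot j})X\Delta_j\|\lesssim\sqrt\rho\,\|\Delta\|_F.$$
Multiply the identity by $X^\top$ and use Lemma 1(a), (6) and (12). This gives $\frac nd\|\omega\|\lesssim\sqrt{\rho n}$, so $\|\omega\|\lesssim\sqrt d=\Gamma$.

Averaging (4) over $j$ now shows that, at the start of each epoch,
$$|D_i+\bar B_i|\le\|\omega\|+\nu\ll\sqrt m,$$
with $\nu$ as in B.3. Within an epoch, $D_i$ changes by $\ll\sqrt m$ by (15). Lemma 4 applies, so every horizon is controlled. Lemma 3 gives the rate. ∎

### C.2 Linear Response of the Other Samples

Assume Assumption 4. For $p\in[n]$, put
$$\mathcal O=[n-1]\setminus\{p\},\qquad\xi=X_{\mathcal O}x_p,\qquad\kappa_s=\xi^\top(I-\eta H_{\mathcal O})^s\xi.$$
Lemma 1(c) gives $H_{\mathcal O}\succeq\frac14\xi\xi^\top+\frac1{16}I$. Hence
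$$\kappa_s\ge0,\qquad\eta\sum_{s\ge0}\kappa_s=\xi^\top H_{\mathcal O}^{-1}\xi\le\min(4,16\|\xi\|^2).\tag{16}$$
For the outlier, let $P_j=\sum_{k<n}B_{kj}\langle x_k,x_n\rangle$, so that
$$\sqrt m\,\langle w_j,x_n\rangle=\sqrt m\,z_{nj}+a_j(B_{nj}+P_j).\tag{17}$$
A superscript $t$ denotes the value at the start of epoch $t$.

**Lemma 6.** With probability at least $1-1/d$, Lemma 1 holds, and on every controlled horizon
$$\Big|D_p^t+\frac\eta4\sum_{s<t}\kappa_{t-1-s}\bar B_p^s\Big|\ll\sqrt m\qquad(p<n),\tag{18}$$
$$\Big|P_j^t+\frac\eta2\sum_{s<t}\kappa_{t-1-s}\big(\gamma+\tfrac12\bar B_n^s\big)\Big|\ll\sqrt m\qquad(p=n,\ j\in[m]).\tag{19}$$

*Proof.* Restrict vectors and matrices to the samples in $\mathcal O$. By (10) and $m\le\min(n,d)$, we have $\|E\|^2\lesssim nm^{1/3}$ and $\|Q\|^2\lesssim n$.

**Step 1: a linear recursion.** Split the displacement into the contributions of $\mathcal O$ and of the set $\{p,n\}$. The first is $J_0^\top b^t+\Delta'$, where
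$$\Delta'=-\eta\sum_{s<t}(J[\hat S^s]-J_0)^\top\hat r^s.$$
Let $\bar J$ be the secant Jacobian from $W^0$ to $W^t$. Since $b^{t+1}=b^t-\eta\hat r^t$,
$$b^{t+1}=(I-\eta H)b^t-\eta\Big(h(W^0)+\gamma Xx_n+\frac12\sum_{k\in\{p,n\}}\bar B^t_kXx_k+\mathcal E^t\Big),\tag{20}$$
where
$$\mathcal E^t=(K-H)b^t+(\hat r^t-r^t)+\sum_{k\in\{p,n\}}\frac{(QB^t_{k\cdot})\circ Xx_k}{2m}+(\bar J-J_0)(W^t-W^0)+J_0\Delta'.$$
We test (20) against $v=\xi$ and, if $p=n$, also against each $v=Q_{\cdot j}\circ\xi$. Put $u_s=(I-\eta H)^sv$. Then $\langle b^t,v\rangle$ is $-\eta$ times the sum over $s<t$ of the inner products of $u_{t-1-s}$ with the bracket in (20) at time $s$.

**Step 2: the test vectors are spread out.** Deterministically,
$$\eta\sum_s\|u_s\|\le16\|\xi\|\lesssim\sqrt{n/d}.\tag{21}$$
Let $\mathcal G$ consist of the coordinate vectors, $h(W^0)$, the vectors $S^0_{\cdot j}\circ Xx_k$ for $j\in[m]$ and $k\in\mathcal O$, and also $Xx_n$ if $p<n$. These vectors are independent of $x_p$, as are the restricted matrices $X,H,Q$.

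Condition on everything except $x_p$. For nonzero $g\in\mathcal G$, the variable $\langle u_s,g\rangle/\|g\|$ is linear in $x_p$. It is therefore sub-Gaussian with constant $C\sqrt{\rho/d}\,(1-\eta/16)^s$. The family $\mathcal G$ has polynomial size, so the maximum over $g$ has $L^\ell$-norm at most $C\sqrt\ell$ times this constant. Minkowski's inequality in $s$ and Markov's inequality give, with probability at least $1-d^{-20}$,
$$\eta\sum_s\max_{g\in\mathcal G}\frac{|\langle u_s,g\rangle|}{\|g\|}\lesssim\sqrt{\rho/d}.\tag{22}$$

For $p=n$ and $v=Q_{\cdot j}\circ\xi$, we have $\langle u_s,\xi\rangle=\langle Q_{\cdot j},\xi\circ(I-\eta H)^s\xi\rangle$. Condition on the inputs and use (8) with $\|\xi\|_\infty\le\mu$. The same argument gives
$$\eta\sum_s|\langle u_s,\xi\rangle|\lesssim\sqrt{\rho n}/d.\tag{23}$$
Take a union bound over $p$ and $j$. The resulting event does not depend on $\gamma$, $Y$ or the data orders.

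**Step 3: the error terms.** We bound the contributions of the five terms of $\mathcal E$ to $\langle b^t,v\rangle$, using Lemma 3 and $n/\sqrt d\le\rho\Gamma$.

1. The first has norm $\lesssim\rho\sqrt{n/m}$. By (21), it contributes $\lesssim\rho^2\Gamma m^{-1/2}$.
2. The second has norm $\lesssim\eta\rho\sqrt n$ and contributes $\lesssim\eta\rho^2\Gamma$.
3. By (5) and Lemma 5, $\|B_{k\cdot}\|\lesssim\Gamma\sqrt m$. The third term has norm $\lesssim\Gamma\sqrt{n/(dm)}$ and contributes $\lesssim\rho\Gamma m^{-1/2}$.
4. We have $\sum_ie_i\le\sqrt{n/m}\,\|E\|\lesssim nm^{-1/3}$. By (3),
$$\|(\bar J-J_0)^\top u_s\|_F\lesssim\sqrt n\,m^{-1/6}\|u_s\|_\infty+\sqrt\rho\,m^{-1/3}\|u_s\|.$$
By (21) and (22), the fourth term contributes $\lesssim\rho^{3/2}\Gamma m^{-1/6}$.
5. Entry $k$ of $(J[\hat S]-J_0)J_0^\top u_s$ equals $\frac1m\sum_j(\hat S-S^0)_{kj}\langle u_s,S^0_{\cdot j}\circ Xx_k\rangle$. This vector has norm at most
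$$\frac{\|E\|}{\sqrt m}\max_{j,k}|\langle u_s,S^0_{\cdot j}\circ Xx_k\rangle|.$$
By (22), (6) and $\|Xx_k\|\le C\sqrt\rho$, the fifth term contributes $\lesssim\rho^2\Gamma m^{-1/3}$.

By (22), the term $h(W^0)$ contributes $\lesssim\rho$. Since $\gamma+|\bar B_n|\lesssim\sqrt d$, the multiples of $Xx_n$ also contribute $\lesssim\rho$ in two cases: when $p<n$, by (22), and when $v=Q_{\cdot j}\circ\xi$, by (23).

By (10) and Assumption 4, all these contributions together are
$$\lesssim\rho^{3/2}\Gamma m^{-1/6}+\eta\rho^2\Gamma+\rho\ll\sqrt m.\tag{24}$$
As $D_p=\frac12\langle b,\xi\rangle$, this proves (18).

**Step 4: activation changes of one neuron.** For $p=n$,
$$P_j=\tfrac12\langle b,\xi\rangle+\tfrac12\langle b,Q_{\cdot j}\circ\xi\rangle+\sum_{k<n}(B_{kj}-b_kS^0_{kj})\xi_k.$$
Take $\phi=(\rho^2/m)^{1/3}$. The column bounds in Lemma 1(e) and (7) give
$$\sum_kE_{kj}\lesssim\phi n+\rho+\frac{\rho^2n}{m\phi^2}\lesssim\phi n.$$
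The last sum in $P_j$ therefore has absolute value at most
$$\mu\Big(\sum_kE_{kj}\Big)^{1/2}\sum_t\eta\|\hat r^t_{\mathcal I}\|\lesssim\rho^{4/3}\Gamma m^{-1/6}.$$
This is covered by (24), which proves (19). ∎

### C.3 Proof of Theorem 2

Work on the event of Lemma 6 and fix a controlled horizon. Each sign is carried by between one third and two thirds of the neurons.

**Step 1: the regular samples.** By (18), (16) and (15), every $p<n$ satisfies $\max|D_p|\le\max|\bar B_p|+\Lambda$ with $\Lambda\ll\sqrt m$. Lemma 4 makes the first inequality in (5) strict.

**Step 2: the early epochs.** Let $t_0=\lceil\ell^{-\beta}/(\eta\rho)\rceil$, where the absolute constant $\beta$ is chosen before $A$. Then $\eta t_0\le2\ell^{-\beta}/\rho$. By (17), at all times
$$|h_n(W)-Y|\le\sqrt m+\ell+\max_j(|B_{nj}|+|P_j|).\tag{25}$$
Let $V^0$ be the largest total variation of a coefficient $B_{nj}$ during the first $t_0$ epochs of the horizon. In these epochs, (15) gives $|P_j|\le\ell^{C-\beta}\Gamma$, with $C$ independent of $\beta$. Thus
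$$V^0\le2\ell^{-\beta}\big(\sqrt m+\ell+V^0+\ell^{C-\beta}\Gamma\big).$$
Since $\sqrt m\ll\Gamma$, choosing $\beta\ge C+3$ gives
$$V^0\le\ell^{-\beta-2}\Gamma\le\gamma.\tag{26}$$

**Step 3: positive neurons become inactive and stay inactive.** We show by induction that $\langle w_j,x_n\rangle<0$ throughout each epoch $t\ge t_0$ whenever $a_j=1$.

Suppose this holds in epochs $t_0,\dots,t-1$. In those epochs $h_n\le0$, so the outlier's residual is negative. Hence $B_{nj}$ is constant for positive neurons and nondecreasing for negative neurons. By (26), $\gamma+\frac12\bar B_n^s\ge\gamma/2$ for all $s\le t$.

For $s<t_0$, we have $\kappa_s\ge\frac12\|\xi\|^2\ge n/(4d)$, because $\eta t_0\|H\|\le\frac12$. All other $\kappa_s$ are nonnegative. Therefore
$$\frac\eta2\sum_{s<t}\kappa_{t-1-s}\big(\gamma+\tfrac12\bar B_n^s\big)\ge\frac{\eta t_0\gamma n}{16d}\ge c\,\ell^{-\beta-1}\Gamma.$$
By (19), $P_j^t\le-3\ell^{-\beta-2}\Gamma$. For a positive neuron, (17), (26) and $\ell\sqrt m\ll\Gamma$ now give
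$$\sqrt m\,\langle w_j^t,x_n\rangle\le-\ell^{-\beta-2}\Gamma.$$
During epoch $t$, the regular samples change this quantity by $\ll\sqrt m$, by (15). It stays negative, so the outlier does not update the neuron. This completes the induction.

**Step 4: the outlier's total effect is bounded.** After the first $t_0$ epochs, the coefficient $B_{nj}$ of a negative neuron can increase only in a step that starts with $\langle w_j,x_n\rangle\ge0$. By (17), this requires $B_{nj}\le\ell\sqrt m+|P_j|$. By (25), (5) and the remark after (15), one step adds $\lesssim\eta\rho\Gamma\ll\sqrt m$.

Let $B^*$ be the maximum of $|B_{nj}|$ over the horizon and over negative neurons. Then
$$B^*\le\Gamma+\max_j\max|P_j|.$$
On the other hand, (19), (16), (15) and $\gamma\min(1,n/d)\le2\Gamma$ give
$$\max_j\max|P_j|\le C\Gamma+\max|\bar B_n|\le C\Gamma+V^0+\tfrac23B^*.$$
Hence $B^*=O(\Gamma)$. The coefficients are monotone after the first $t_0$ epochs, so
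$$V_j\le B^*+2V^0=O(\Gamma)<\ell\Gamma.$$

All inequalities in (5) are strict, so every horizon is controlled. Step 3 then holds for all $t\ge t_0$, and $t_0\le1/\eta$. This proves $h_n(W^t)\le0$.

**Step 5: zero loss is attainable.** Apply the argument of Lemma 1(c) with $\lceil m/3\rceil$ neurons. Since $\rho^2\ll m$, there are vectors $g_j$, none orthogonal to an input, for which the map
$$(u_j)_j\mapsto\Big(\frac1{\sqrt m}\sum_j\mathbf 1[\langle g_j,x_i\rangle>0]\langle u_j,x_i\rangle\Big)_{i\le n}$$
is onto $\mathbb R^n$. Choose a preimage of $y$. For each $j$, give one positive neuron the weight $\lambda g_j+u_j$ and one negative neuron the weight $\lambda g_j$. Set all other weights to zero. For large $\lambda$, the network outputs exactly $y$. ∎

### C.4 Proof of Corollary 1

In the stated range, $1\le m_*$ and $n^{3/2}/d\le m_*$. Hence $m\ge3\ell^Am_*$ satisfies the width condition of Theorem 1.

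Also $m_*\ge16\ell^{8A}\rho^9$ for large $d$. Hence $m=\lfloor\ell^{-A}m_*\rfloor$ lies in the range of Assumption 4. Apply Theorem 2 with $\gamma=\sqrt d/\ell$ and $Y=1$. The labels lie in $[-1,1]$ because $\gamma\mu\le1$. ∎
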